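# A sampling theorem for partially tracked underdamped systems with a linear far field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking experiments record some coordinates of a system at a fixed frame interval, with errors of unknown distribution. We ask whether such records determine the underlying underdamped Langevin equation. We consider stationary systems, in any dimension, that reduce to a stable linear model with additive noise outside a bounded region of phase space. Inside that region the force and noise fields are arbitrary, subject to Gevrey regularity of order below 3/2. The errors are independent and identically distributed. If the linear far field is known, non-resonant and visible through the tracked coordinates, we prove that the frames determine the continuous-time law of those coordinates. For additive noise they then determine the force on every degree of freedom, even if only one coordinate is tracked. If all positions are tracked, the frames determine both the force and the multiplicative noise, and the far field may be unknown provided it is below the Nyquist frequency. In both settings we construct a consistent estimator.

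---

The motion of migrating cells, animal groups and many other complex systems is well described by second-order stochastic equations. Such equations are now commonly learned from tracking data. The data are incomplete in several ways: velocities are not measured, nothing is seen between frames, each position carries an error, and often only part of the system is tracked. Brückner, Ronceray and Broedersz [1] showed how to cancel the leading biases caused by discreteness and measurement errors. Their estimators still require a small frame interval $\Delta t$, and they fail once the error reaches the displacement per frame. Robustness to large $\Delta t$ and large errors is a stated goal of the field [2]. Behind it lies a more basic question: do such data contain the equation of motion at all?

The theory of inference for second-order equations mostly assumes $\Delta t\to0$ [3–5]. At fixed $\Delta t$, even linear models can be confused through aliasing [6]. The main nonparametric results at fixed $\Delta t$ concern reversible, fully observed diffusions, in one dimension [7] or with a scalar diffusivity known near the boundary [8]. They rely on the self-adjointness of an observed transition operator. For an underdamped system, that operator is neither self-adjoint nor observed. Errors of unknown distribution can be removed from dependent data [9], but this gives only the law of the frames. For untracked coordinates, the classical answer is delay embedding [10], which applies to deterministic dynamics.

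Here we show that these losses can be undone for systems that are linear far from the origin. The frame interval, the errors and the nonlinearity need not be small.

We study the stationary solution of the Itô equation

$$\dot x=v,\qquad \dot v=F(x,v)+\sigma(x,v)\,\xi(t),\qquad x,v\in\mathbb R^d,\tag{1}$$

where $\xi$ is white noise. Write $z=(x,v)$ and $\Sigma=\sigma\sigma^T$. The tracked coordinates are $y=Hz=(x_1,\dots,x_m)$, with $1\le m\le d$. The record is

$$Y_k=y(t_k)+\eta_k,\qquad t_k=k\Delta t.\tag{2}$$

The errors $\eta_k$ are i.i.d. and independent of the motion. Nothing is assumed about their law.

We call a model *admissible* if $\Sigma$ is everywhere positive definite and

$$F=-Kx-\Gamma v+f(z),\qquad \Sigma=\Sigma_0+\Sigma_1(z),\qquad A=\begin{pmatrix}0&I\\-K&-\Gamma\end{pmatrix},\tag{3}$$

where the eigenvalues of $A$ have negative real parts. The functions $f$ and $\Sigma_1$ must be compactly supported and Gevrey of some order $s<3/2$, meaning that their derivatives $\partial^\alpha$ are bounded by $C^{|\alpha|+1}(\alpha!)^s$. The pair $(A,\Sigma_0)$ is the *far field*. We place the origin at its centre, since a shift of $y$ can be absorbed into the errors.

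Every analytic model with positive definite $\Sigma$ agrees with an admissible one on any prescribed ball. This includes the Van der Pol oscillator with multiplicative noise studied in [1].

Let $\Pi$ be the stationary covariance of the far field. We say that the far field is:

- *non-resonant* if no two distinct eigenvalues of $A$ differ by an integer multiple of $2\pi i/\Delta t$, which excludes only a discrete set of values of $\Delta t$;
- *below Nyquist* if all eigenvalues have imaginary parts in $(-\pi/\Delta t,\pi/\Delta t)$;
- *visible* if $He^{At}z=0$ for all $t$ implies $z=0$, and the same holds for the time-reversed matrix $\hat A=\Pi A^T\Pi^{-1}$.

Visibility is automatic when $m=d$. None of these conditions restricts $f$ or $\Sigma_1$.

**Filling the gaps between frames –** Our central result is that the frames fix the statistics of the tracked coordinates at all times.

**Theorem 1.** *Let two admissible models have the same far field, and let it be visible and non-resonant. If their records have the same law, then their errors have the same law, and so do their continuous-time processes $(y(t))_{t\ge0}$.*

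The proof has three steps. First, we reweight the frames so that the dominant paths avoid the nonlinear region. This resolves the entire hidden state, but only far away and only at frame times. Second, a Paley–Wiener argument extends this to all times. Third, we prove that the dynamics can be controlled from the far field in an arbitrarily short time, which carries the information inward. The use of control to solve an inverse problem is in the spirit of the boundary control method [11].

**Multiplicative noise –** When all positions are tracked, as in [1], we recover both terms of Eq. (1).

**Theorem 2.** *Let $m=d$. Let two admissible models have far fields that are either both below Nyquist, or equal and non-resonant. If their records have the same law, then $F=F'$, $\Sigma=\Sigma'$, and their errors have the same law.*

The system may oscillate many times per frame in the region where it spends nearly all its time. Some condition on the far field is unavoidable, however. In one dimension, take $K=\Gamma^2/4+(2\pi j/\Delta t)^2$ and $\Sigma_0=2\Gamma K$. These linear models have the same sampled covariance $e^{-\Gamma t_k/2}$ for every integer $j\ge1$.

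**Untracked degrees of freedom –** In a many-body system, the tracked coordinates also reveal the forces on those that are never seen.

**Theorem 3.** *Under the hypotheses of Theorem 1, suppose that both models have additive noise, $\Sigma_1=\Sigma_1'=0$. Then $F=F'$ on all of $\mathbb R^{2d}$.*

For example, let the far field be a chain of $d$ beads. Here $K$ is positive definite and tridiagonal with nonzero couplings, while $\Gamma$ and $\Sigma_0$ are positive multiples of the identity. The chain is visible through its first bead: $x_1\equiv0$ forces $x_2\equiv0$, and so on, and the chain is reversible. Noisy frames of that single bead therefore determine all $d$ components of $f$, as functions of all $2d$ variables.

**Inference without a bias floor –** In these settings, the systematic error due to discreteness and measurement errors can be removed entirely.

**Theorem 4.** *Fix $\Delta t>0$ and one of the following classes of admissible models:*

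1. *all models with a far field below Nyquist, with $m=d$;*
2. *all models with additive noise and a given visible, non-resonant far field.*

*There is an estimator based on $Y_1,\dots,Y_n$ such that, for every model in the class and every error law, the estimated $F$ and $\Sigma$ converge in probability to the true ones as $n\to\infty$. The convergence is uniform on bounded sets, together with all derivatives.*

To conclude, discreteness, measurement errors and hidden velocities do not erase the equation of motion of the systems considered here. For additive noise and a known, visible far field, neither does the loss of all coordinates but one. The proofs use the exactly linear far field in an essential way. They also use rare excursions and give no rate of convergence, so the required trajectories may be very long. We leave open the case of nonlinear far fields, and the recovery of multiplicative noise under partial tracking.

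# Supplementary Material

Section 1 sets up the formalism, and section 2 removes the measurement errors. Section 3 recovers the state in the far field, and section 4 proves controllability from there. Sections 5–7 complete the proofs of the theorems.

## 1 Definition of the operator formalism

Let $B$ be the matrix with $Bw=(0,w)$, and put

$$D=B\Sigma_0B^T,\qquad \Pi_t=\int_0^te^{Ar}De^{A^Tr}dr .$$

The matrix $\Pi_t$ is invertible for $t>0$, and $\Pi=\Pi_\infty$. We write $G_t$ for a centred Gaussian vector with covariance $\Pi_t$, and $\pi_0$ for the density of $G_\infty$. Constants $C,c>0$ may change from line to line.

An *admissible operator* is $L=L_0+\mathcal V$, where

$$L_0=Az\cdot\nabla+\tfrac12\Sigma_0:\nabla_v^2,\qquad \mathcal V=\tfrac12\Sigma_1:\nabla_v^2+f\cdot\nabla_v+U.\tag{S1}$$

The coefficients are as in Eq. (3), and $U$ is a further compactly supported Gevrey function of order below $3/2$. All supports lie in a ball $\mathcal K=\{|z|\le r_0\}$. The semigroup is

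$$P_tu(z)=E_z\big[e^{\int_0^tU(Z_r)dr}u(Z_t)\big],$$

where $Z$ solves Eq. (1). It preserves Schwartz functions and is strongly continuous on $L^2=L^2(dz)$. A dagger denotes the adjoint in $L^2$, and $P^0_t$ is the semigroup of $L_0$.

A model has $U=0$. We allow $U\neq0$ so that the class is closed under time reversal. Indeed, $\hat L=\pi_0^{-1}L^\dagger\pi_0$ has far-field matrix $\hat A=-A-D\Pi^{-1}$, whose first block row is $(0,-I)$. Thus $\hat L$ is admissible after the flip $v\to-v$, which we leave implicit. Its semigroup satisfies $P_t^\dagger(\pi_0u)=\pi_0\hat P_tu$. The matrices $A$ and $\hat A$ have the same spectrum.

By Hörmander's theorem, the support theorem and Harris' theorem with a quadratic Lyapunov function, each model has a unique stationary law. It has a smooth positive density $\pi$ and is geometrically ergodic (see [12] for this standard argument).

### 1.1 Exponential moments

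**Lemma S1.** *For times $r_i>0$ and vectors $a_i$, let $q(t)=\sum_{r_i>t}e^{A^T(r_i-t)}a_i$. Then*

$$E_z\exp\sum_ia_i\cdot Z_{r_i}\le\exp\Big(q(0)\cdot z+\tfrac12\int_0^\infty q^TDq\,dt+C\sum_i|a_i|\Big).\tag{S2}$$

*Proof.* After a linear change of coordinates, $\Sigma_0=I$. Choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals 1 for large arguments, with $\psi(|z|)=0$ on a ball containing $\mathcal K$. Put

$$\theta(r)=\frac1r\int_0^r\psi,\qquad \chi(z)=(x,\theta(|z|)v).$$

The matrix $M=\partial_v(\theta v)=\theta I+\theta'vv^T/|z|$ has its eigenvalues between $\theta$ and $\theta+|z|\theta'=\psi$. Hence $0\le M\le I$. Also $M=0$ on $\mathcal K$, so $M\Sigma M\le I$ everywhere.

For large $r$ we have $\theta=1-c/r$. Therefore $\chi(z)-z$ and $\nabla^2\chi$ are bounded, and $\nabla\chi-I=O(1/|z|)$. Itô's formula gives

$$d\chi(Z)=[A\chi(Z)+O(1)]\,dt+BM\sigma\,dW.$$

Since $A$ is stable, it follows that

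$$Z_t=e^{At}z+\int_0^te^{A(t-r)}BM\sigma\,dW_r+O(1),$$

with a remainder bounded by a deterministic constant, uniformly in $t$ and $z$. The martingale $\int q\cdot BM\sigma\,dW$ has quadratic variation at most $\int q^TDq$, which gives (S2). ∎

Call a signed measure $\mu$ *sub-Gaussian* if $\int e^{q\cdot z}d|\mu|\le Ce^{C|q|^2}$ for all $q$. By Lemma S1, $\pi$ is sub-Gaussian, and $\mu P_t$ is sub-Gaussian whenever $\mu$ is. We write $\langle\mu,u\rangle=\int u\,d\mu$.

The lemma also justifies Duhamel's formula. Suppose that $\partial_t\beta+L_0\beta=0$, and that $\beta$ and its first two derivatives grow at most exponentially. Then

$$\frac{d}{dt}P_t\beta_t=P_t\mathcal V\beta_t.\tag{S3}$$

### 1.2 The stationary density

Call a smooth function *tame* if it lies between two positive constants, its first and second derivatives are bounded, and its gradient tends to zero at infinity.

**Lemma S2.** *For every admissible model, $\rho=\pi/\pi_0$ is tame.*

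*Proof.* The function $\phi=\pi_0^{-1}\mathcal V^\dagger\pi$ is smooth and compactly supported, and $\langle\pi_0,\phi\rangle=\langle\pi,\mathcal V1\rangle=0$. For a test function $u$, stationarity gives

$$\frac d{dt}\langle\pi,P^0_tu\rangle=-\langle\pi,\mathcal VP_t^0u\rangle=-\langle\pi_0,u\,\hat P^0_t\phi\rangle .$$

Integrating over $t$ gives

$$\rho=1+\int_0^\infty\hat P_t^0\phi\,dt,\tag{S4}$$

where the integral converges by the following bounds.

Write $\hat P^0_t\phi(z)=E\phi(z_t+\hat G_t)$. Here $z_t=e^{\hat At}z$, and $\hat G_t$ is Gaussian with covariance $\Pi-e^{\hat At}\Pi e^{\hat A^Tt}$. Since $\phi$ has compact support, this expectation is $O((1+|z_t|)^{-1})$. Since $\phi$ is Lipschitz with mean zero, it is also $O(|z_t|+e^{-ct})$. In a suitable norm, $\log|z_t|$ decreases at a rate bounded below. Hence $\int\min(|z_t|,|z_t|^{-1})dt$ is bounded uniformly in $z$, and so is $\rho$.

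Each derivative of $\hat P_t^0\phi$ of order one or two is $O(e^{-ct}(1+|z_t|)^{-1})$. By dominated convergence, the corresponding derivatives of $\rho$ are bounded and tend to zero.

Finally, $\hat L_0\rho=0$ outside $\mathcal K$, and the reversed linear process hits $\mathcal K$ almost surely. Optional stopping and Fatou's lemma give $\rho\ge\min_{\mathcal K}\rho>0$. ∎

## 2 Removal of the measurement errors

Let

$$\mathsf M(\lambda_0,\dots,\lambda_n)=E\exp\sum_k\lambda_k\cdot y(t_k),\qquad \mathsf m(\lambda)=Ee^{\lambda\cdot y(0)}.$$

These functions are entire. Primes refer to the second model. The characteristic functions of the errors do not vanish near zero. Following [9], we cancel them and continue analytically. Equality in law of the records then gives

$$\mathsf M(\lambda_0,\dots,\lambda_n)\prod_k\mathsf m'(\lambda_k)=\mathsf M'(\lambda_0,\dots,\lambda_n)\prod_k\mathsf m(\lambda_k)\tag{S5}$$

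for all $n$ and all arguments. The multidimensional theorem of [9] requires tails lighter than Gaussian, so we proceed differently from here.

**Lemma S3.** *Assume (S5), and the far-field hypotheses of Theorem 1 or Theorem 2. Then the two far fields are equal and non-resonant, and the error-free sequences $(y(t_k))$ have the same law.*

*Proof.* Fix $T=t_k$ with $k\ge1$, and a nonzero $e\in\mathbb R^m$. For large $R$, put

$$q(t)=Re^{A^T(T-t)}H^Te,\qquad \beta_t=\exp\Big(q(t)\cdot z+\tfrac12\int_t^Tq^TDq\Big).$$

Since $\mathcal V$ is supported in $\mathcal K$, Eq. (S3) gives

$$E\,e^{\lambda\cdot y(0)+Re\cdot y(T)}=e^{\frac12\int_0^Tq^TDq}\Big[\big\langle\pi,e^{(H^T\lambda+q(0))\cdot z}\big\rangle+O(e^{CR})\Big].$$

Moreover, $\langle\pi,e^{a\cdot z}\rangle=e^{a^T\Pi a/2}E\rho(\Pi a+G_\infty)$. By Lemma S2, the first term in the bracket grows like $e^{cR^2}$ and dominates. Let $\mathsf C(t)=He^{At}\Pi H^T$. Since $\nabla\rho\to0$, we obtain

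$$\frac{E\,e^{\lambda\cdot y(0)+Re\cdot y(T)}}{\mathsf m(\lambda)\,\mathsf m(Re)}=\frac{\exp\big(Re^T\mathsf C(T)\lambda+\frac12\lambda^T\mathsf C(0)\lambda\big)}{\mathsf m(\lambda)}\,(1+o(1)).$$

By (S5), the left side is the same for both models. Hence

$$\mathsf C(t_k)=\mathsf C'(t_k)\quad(k\ge1),\qquad \mathsf m(\lambda)e^{-\lambda^T\mathsf C(0)\lambda/2}=\mathsf m'(\lambda)e^{-\lambda^T\mathsf C'(0)\lambda/2}.\tag{S6}$$

Suppose that $m=d$ and both far fields are below Nyquist. Then $\tilde A=A\oplus A'$ is non-resonant. By holomorphic functional calculus, a non-resonant matrix $\tilde A$ is a polynomial in $e^{\tilde A\Delta t}$. Each $e^{\tilde At}$ is therefore a linear combination of the $e^{\tilde At_k}$ with $k\ge1$, and so $\mathsf C(t)=\mathsf C'(t)$ for all $t\ge0$. The two stationary linear models then have the same law of $x(\cdot)$, and hence of $(x,\dot x)$. Their generators coincide.

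In every case the far fields are now equal. Eq. (S6) gives $\mathsf m=\mathsf m'$, and (S5) gives $\mathsf M=\mathsf M'$. ∎

If the records have the same law, then so do the errors. Indeed, the characteristic function of $y(0)$ is real-analytic, so it is nonzero on a dense set and can be divided out.

## 3 Recovery of the state in the far field

A *word* is an operator

$$\mathcal W=g_0P_{\Delta t}\,g_1\cdots P_{\Delta t}\,g_n,$$

where the $g_k$ are bounded measurable functions of $y$. We write $\mathcal W'$ for the same word built from $P'$.

**Proposition S4.** *Let $L,L'$ be admissible operators with the same $L_0$. Suppose that $A$ is non-resonant, and that $He^{At}z\equiv0$ implies $z=0$. Then there is a ball with the following property.*

*Let $\varrho,\varrho'$ be tame, with $\varrho-\varrho'\to0$ at infinity. Let $\mu,\mu'$ be sub-Gaussian signed measures such that*

$$\langle\mu,\mathcal W\varrho\rangle=\langle\mu',\mathcal W'\varrho'\rangle\quad\text{for all words.}\tag{S7}$$

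*Then $\mu P_t=\mu'P_t'$ outside the ball, for all $t\ge0$.*

By truncation and Lemma S1, Eq. (S7) extends to factors $g_k$ of exponential growth. Since $A$ is a polynomial in $e^{A\Delta t}$, the Cayley–Hamilton theorem shows that

$$z\mapsto(He^{At_k}z)_{0\le k<2d}\quad\text{is injective.}\tag{S8}$$

### 3.1 A probe that avoids the nonlinear region

Let $T=t_{4d}$. A *probe* is a list $\lambda=(\lambda_1,\dots,\lambda_{4d})$ of vectors in $\mathbb R^m$. We associate with it

$$q(t)=\sum_{t_k>t}e^{A^T(t_k-t)}H^T\lambda_k,\qquad \bar z(t)=\int_0^te^{A(t-r)}Dq(r)\,dr.\tag{S9}$$

Reweighting the linear model by $\exp\sum_k\lambda_k\cdot y(t_k)$ shifts its paths by $\bar z$. The velocity part of $\bar z$ is continuous, and it is the derivative of the position part.

**Lemma S5.** *For each unit vector $e\in\mathbb R^m$, there is a probe $\lambda^*$ with $q^*(0)=H^Te$ and $\bar z^*(t)\ne0$ for $0<t\le T$.*

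*Proof.* Let $\mathsf p(\zeta)=\sum_{k=0}^{2d}c_k\zeta^k$ be the characteristic polynomial of $e^{A\Delta t}$, scaled so that $c_0=-1$. The probe with $\lambda_k=c_ke$ for $1\le k\le2d$, and zero afterwards, has $q(0)=H^Te$. Let $\ell(t)$ be its path, extended by zero to $t\le0$. We claim that

$$\ell(t)=\Pi_te^{-A^Tt}H^Te\quad(0<t\le\Delta t),\qquad \ell(t)=e^{At}\,\mathsf p(e^{-A\Delta t})\,\Pi H^Te\quad(t\ge t_{2d}).$$

The first formula follows directly from (S9). For the second, consider the stationary linear model. There $\sum_{k=0}^{2d}c_k\,e\cdot y(t_k)=\int_0^{t_{2d}}q\cdot B\Sigma_0^{1/2}dW$, and $\ell(t)$ is the covariance of this variable with $Z_t$.

Both expressions are nonzero. In the second, $\mathsf p(e^{-A\Delta t})$ is invertible, because the roots of $\mathsf p$ lie inside the unit circle and the eigenvalues of $e^{-A\Delta t}$ lie outside it.

For $1\le i\le2d$, the shifted probe $\lambda_{i+k}=c_ke$, $0\le k\le2d$, has $q=0$ before $t_i$. Its path is $\ell(t-t_i)$. Thus, for every $b\in\mathbb R^{2d}$,

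$$\bar z_b(t)=\ell(t)+\sum_{i=1}^{2d}b_i\,\ell(t-t_i)$$

is the path of a probe with $q(0)=H^Te$. It does not vanish on $(0,\Delta t]$. For each $t>\Delta t$, the two formulas above show that at least one $\ell(t-t_i)$ is nonzero.

We show that almost every $b$ works. Let $E$ be the set of $t>\Delta t$ at which the position parts of all the $\ell(t-t_i)$ vanish. At such a time, one of them has a nonzero derivative. So each point of $E$ is isolated, and $E$ is countable. For each $t\in E$, the equation $\bar z_b(t)=0$ confines $b$ to a proper affine subspace.

Cover the remaining times by countably many intervals. On each, some position component $h(t)$ of some $\ell(t-t_i)$ has no zero. Write the same component of $\bar z_b$ as $\tilde h+b_ih$, where $\tilde h$ does not depend on $b_i$. If $\bar z_b(t)=0$, this $C^1$ function and its derivative both vanish at $t$. Then $-b_i$ is a critical value of $\tilde h/h$. By the theorems of Sard and Fubini, these $b$ form a null set. ∎

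### 3.2 Equality at frame times

**Lemma S6.** *Under the hypotheses of Proposition S4, $\mu=\mu'$ on $\{|y|>r_2\}$, where $r_2$ does not depend on $\mu,\mu',\varrho,\varrho'$.*

*Proof.* Fix a unit vector $e$, and take $\lambda^*$ from Lemma S5. Given $p\in\mathbb R^{2d}$, Eq. (S8) provides a probe $\lambda^0$ with $q^0(0)=p$. We use the probe $\lambda=R\lambda^*+\lambda^0$ and let $R\to\infty$. Set

$$u_R=P_{\Delta t}\,e^{\lambda_1\cdot y}\cdots P_{\Delta t}\,e^{\lambda_{4d}\cdot y}\varrho,\qquad \mathcal Z_R(z)=\exp\Big(Re\cdot y+\tfrac12\int_0^Tq^TDq\Big).$$

The corresponding expectation for the linear model, started from $z$ at time $t$, is

$$\beta_t(z)=e^{q(t)\cdot z+\frac12\int_t^Tq^TDq}\;E\varrho\big(e^{A(T-t)}(z-\bar z(t))+\bar z(T)+G_{T-t}\big).$$

The last factor and its first two derivatives are bounded uniformly in $R$. Therefore

$$|\mathcal V\beta_t|\le CR^2\,e^{r_0|q(t)|+\frac12\int_t^Tq^TDq}\,\mathbf 1_{\mathcal K}.\tag{S10}$$

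Applying (S3) between consecutive frames gives $u_R=\beta_0+\int_0^TI_t\,dt$, where

$$I_t(z)=E_z\Big[e^{\int_0^tU+\sum_{t_k<t}\lambda_k\cdot y(t_k)}\,\mathcal V\beta_t(Z_t)\Big].$$

For $t<\Delta t$, the sum is empty. With $r_1=r_0\sup|q^*|$, Eq. (S10) gives

$$|I_t|/\mathcal Z_R\le CR^2e^{R(r_1-e\cdot y)}.$$

This tends to zero uniformly on the half-space $\{e\cdot y\ge r_1+1\}$, which does not depend on $p$.

For $t>\Delta t$, we use $\mathbf 1_{\mathcal K}(Z_t)\le e^{a\cdot Z_t+r_0|a|}$ with $a=q(t)-\kappa$, where $\kappa$ will be chosen below. We then apply Lemma S1. The covector in that lemma is $\tilde q(r)=q(r)-e^{A^T(t-r)}\kappa$ for $r<t$, and

$$\tfrac12\int_0^t\tilde q^TD\tilde q=\tfrac12\int_0^tq^TDq-\kappa\cdot\bar z(t)+\tfrac12\kappa^T\Pi_t\kappa .$$

It follows that

$$|I_t|/\mathcal Z_R\le\exp\big(CR-R\,\kappa\cdot\bar z^*(t)+C_\kappa(1+|z|)\big),$$

where $C$ does not depend on $\kappa$. By Lemma S5, $|\bar z^*|$ is bounded below on $[\Delta t,T]$. Choose $\kappa=\Lambda\bar z^*(t)$ with a large constant $\Lambda$. The bound becomes $e^{-R+C(1+|z|)}$.

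Let $g(y)$ be bounded and supported in the half-space. We have $\bar z^*(T)\ne0$ and $\nabla\varrho\to0$. Dominated convergence thus gives

$$\langle\mu,g\,u_R/\mathcal Z_R\rangle=\varrho(R\bar z^*(T))\,\langle\mu,ge^{p\cdot z}\rangle+o(1).$$

The same holds for the primed quantities, and the left sides agree by (S7). The two prefactors are bounded below, and their difference tends to zero. Hence $\langle\mu-\mu',ge^{p\cdot z}\rangle=0$ for all $p$, so $\mu=\mu'$ on the half-space. Finally, let $e$ run over the signed coordinate vectors. ∎

### 3.3 Equality between frames

This step is a backward uniqueness property in an exterior domain, a phenomenon known for the heat equation [13].

*Proof of Proposition S4.* Put $\nu_t=\mu P_t-\mu'P'_t$. Fix $t\ge0$, and now let $T$ be one of the $2d$ frame times in $(t,t+t_{2d}]$. The pair $(\mu P_T,\mu'P'_T)$ again satisfies (S7). By Lemma S6, $\nu_T$ is supported in $\{|y|\le r_2\}$.

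For a unit vector $e$, a real vector $p$ and $\zeta\in\mathbb C$, define

$$q(r)=\zeta e^{A^T(T-r)}H^Te+ie^{-A^T(r-t)}p,\qquad \beta_r=\exp\Big(q(r)\cdot z-\tfrac12\int_t^rq^TDq\Big).$$

Let $a=e^{A^T(T-t)}H^Te$ and $\phi(\zeta)=\langle\nu_t,e^{\zeta a\cdot z+ip\cdot z}\rangle$. The function $\phi$ is entire of order at most 2, and it is bounded on the imaginary axis. By (S3),

$$\phi(\zeta)=\langle\nu_T,\beta_T\rangle-\int_t^T\big(\langle\mu P_r,\mathcal V\beta_r\rangle-\langle\mu'P'_r,\mathcal V'\beta_r\rangle\big)\,dr.$$

In the two sectors $|\arg(\pm\zeta)|\le\pi/8$, we have $\operatorname{Re}\zeta^2\ge|\zeta|^2/\sqrt2$, and hence $\operatorname{Re}q^TDq\ge-C|p|^2$. The supports of $\nu_T$, $\mathcal V$ and $\mathcal V'$ then give $|\phi(\zeta)|\le Ce^{r_3|\operatorname{Re}\zeta|}$ in these sectors. The number $r_3$ depends only on $r_0$, $r_2$, $A$ and $\Delta t$.

The four sectors between these and the imaginary axis have opening $3\pi/8<\pi/2$. The Phragmén–Lindelöf principle, applied to $\phi(\zeta)e^{\mp r_3\zeta}$, extends the bound to all of $\mathbb C$. By the Paley–Wiener–Schwartz theorem, the image of $e^{ip\cdot z}\nu_t$ under $z\mapsto a\cdot z$ is supported in $[-r_3,r_3]$. This holds for every $p$, so $\nu_t$ vanishes on $\{|a\cdot z|>r_3\}$.

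Thus $|He^{A(T-t)}z|\le r_3$ on the support of $\nu_t$, for each of the $2d$ choices of $T$. By (S8), these inequalities confine $z$ to a ball whose radius does not depend on $t$. ∎

## 4 Control from the far field

Let $\omega$ be the exterior of any ball. We write $\|\cdot\|$ and $\|\cdot\|_\omega$ for the norms of $L^2$ and $L^2(\omega)$.

**Proposition S7.** *For every admissible operator and every $t>0$, there is a constant $C_t$ such that*

$$\|P_tu\|^2\le C_t\int_0^t\|P_ru\|_\omega^2\,dr\qquad(u\in L^2).\tag{S11}$$

*The same holds for $P^\dagger_t$.*

For linear models this is known [14]. Our proof follows the Lebeau–Robbiano strategy in the form given by Miller [15]. The Fourier weight is of the type used by Morimoto and Xu [16].

Both $L$ and $L^\dagger$ have the form

$$\pm Az\cdot\nabla+\tfrac12\nabla_v\cdot\Sigma\nabla_v+f_1\cdot\nabla_v+U_1,$$

where $\Sigma,f_1,U_1$ are constants plus compactly supported Gevrey functions of some order $s\in(1,3/2)$. We treat the plus sign, since the proof is the same for the minus sign. We may assume that $u$ is Schwartz and that $t$ is small.

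Fix $\gamma$ with $2/3<\gamma<1/s$. A compactly supported Gevrey function $h$ of order $s$ satisfies $|\hat h(k)|\le Ce^{-c|k|^{1/s}}$. Hence $\int|\hat h|e^{C|k|^\gamma}dk<\infty$ for every $C$.

### 4.1 Smoothing

We first prove that

$$\big\|e^{ct^2|\nabla|^\gamma}P_tu\big\|\le C\|u\|.\tag{S12}$$

For $k=(k_x,k_v)$ and a small $\delta>0$, put

$$\Psi_t(k)=\delta\int_0^t\big(1+|B^Te^{-A^Tr}k|^2\big)^{\gamma/2}dr.$$

This weight satisfies

$$0\le(\partial_t+A^Tk\cdot\nabla_k)\Psi_t\le\delta(1+|k_v|^2),\qquad |\Psi_t(k)-\Psi_t(k')|\le C\delta|k-k'|^\gamma .$$

Both properties pass to the bounded weight $\Psi/(1+\Psi/n)$. Let $M$ be the Fourier multiplier whose symbol is the exponential of this bounded weight. For compactly supported Gevrey $h$, Young's inequality gives

$$\|MhM^{-1}-h\|_{L^2\to L^2}\le C\int|\hat h(k)|\big(e^{C\delta|k|^\gamma}-1\big)\,dk.\tag{S13}$$

The right side tends to zero with $\delta$, uniformly in $n$.

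In Fourier variables, $Az\cdot\nabla$ acts as $-A^Tk\cdot\nabla_k-\operatorname{tr}A$. Thus $w=MP_tu$ obeys

$$\tfrac12\tfrac d{dt}\|w\|^2\le\delta\|\nabla_vw\|^2-\tfrac12\operatorname{Re}\big(M\Sigma M^{-1}\nabla_vw,\nabla_vw\big)+C\|w\|\big(\|w\|+\|\nabla_vw\|\big).$$

For small $\delta$, ellipticity and (S13) bound the right side by $C\|w\|^2$. Apply Gronwall's lemma and let $n\to\infty$. This gives (S12) with the weight $\Psi_t$ in place of $ct^2|k|^\gamma$.

It remains to bound $\Psi_t$ from below. We have $B^Te^{-A^Tr}k=k_v-r\tilde k+O(r^2|k|)$, where $\tilde k=k_x-\Gamma^Tk_v$. By homogeneity and compactness,

$$\int_0^1|k_v-\theta t\tilde k|^\gamma d\theta\ge c\,(|k_v|+t|\tilde k|)^\gamma\ge c\,(t|k|)^\gamma.$$

The remainder contributes at most $C(t^2|k|)^\gamma$. Hence $\Psi_t(k)\ge ct^{1+\gamma}|k|^\gamma\ge ct^2|k|^\gamma$ for small $t$, which proves (S12).

### 4.2 A Carleman estimate in the velocity

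We use the parabolic Carleman estimate of Fursikov and Imanuvilov [17], in the special case of compactly supported functions.

*Let $\mathcal O\subset\mathbb R^d$ be a ball, and let $a(v)$ be a smooth, symmetric, uniformly elliptic matrix. There exist a smooth positive function $\varphi$ on $\bar{\mathcal O}$ and a constant $C_0$, depending only on $\mathcal O$, the ellipticity and bounds on finitely many derivatives of $a$, with the following property. For an interval $I=(r_-,r_+)$ of length at most 1 and $\kappa\ge C_0/|I|$, set $\vartheta(r)=\kappa|I|^2/[(r-r_-)(r_+-r)]$. Then every smooth $w$ on $\bar I\times\mathcal O$ with compact support in $v$ satisfies*

$$\iint e^{-2\vartheta\varphi}\big(\vartheta^3|w|^2+\vartheta|\nabla_vw|^2\big)\le C_0\iint e^{-2\vartheta\varphi}\,\big|(\partial_r-\nabla_v\cdot a\nabla_v)w\big|^2.\tag{S14}$$

Choose a compactly supported Gevrey cutoff $\chi$ of order $s$ that equals 1 near the complement of $\omega$. Take $I=(t/2,t)$ and $w(r)=\chi P_ru$. Then

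$$\big(\partial_r-\tfrac12\nabla_v\cdot\Sigma\nabla_v\big)w=v\cdot\nabla_xw+O(|w|+|\nabla_vw|)+S,\qquad S=-[L,\chi]P_ru.$$

The commutator is supported in a compact subset of $\omega$ and contains no $x$-derivative of $P_ru$. The local energy inequality therefore gives

$$\int_I\|S\|^2dr\le \frac Ct\int_0^t\|P_ru\|_\omega^2\,dr.$$

Apply (S14) for each $x$, with $a=\Sigma(x,\cdot)/2$, and integrate over $x$. The weight does not depend on $x$. For each $(r,v)$ and each $N\ge1$, Plancherel's theorem gives

$$\|\nabla_xw\|_{L^2_x}^2\le N^2\|w\|^2_{L^2_x}+\|\mathbf 1_{|\nabla_x|>N}\nabla_xw\|^2_{L^2_x}.$$

Take $\kappa=C(1/t+N^{2/3})$ with $C$ large. The first term and the lower-order terms are then absorbed by the left side of (S14).

By Young's inequality, (S12) remains valid after multiplication by $\chi$. The second term, integrated over $v$, is therefore at most $Ct^{-C}e^{-ct^2N^\gamma}\|u\|^2$.

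The weight is at most 1, and it is at least $e^{-C\kappa}$ on the middle third of $I$. For $r$ in that middle third, we also have $\|P_tu\|^2\le C(\|w(r)\|^2+\|P_ru\|^2_\omega)$. Averaging over such $r$ and collecting the bounds yields

$$\|P_tu\|^2\le e^{C(1/t+N^{2/3})}\Big(\int_0^t\|P_ru\|^2_\omega\,dr+e^{-ct^2N^\gamma}\|u\|^2\Big).\tag{S15}$$

### 4.3 Removing the remainder

Since $\gamma>2/3$, we can choose $\nu\ge3/2$ with $\nu\gamma-2>2\nu/3$. Put $N=t^{-\nu}$ and $\epsilon(t)=\exp(-2Ct^{-2\nu/3})$, with $C$ as in (S15). For small $t$, we have $e^{-ct^2N^\gamma}\le\epsilon(t/2)$. Applying (S15) to $P_tu$ in place of $u$ gives

$$\epsilon(t)\|P_{2t}u\|^2-\epsilon(t/2)\|P_tu\|^2\le\int_t^{2t}\|P_ru\|_\omega^2\,dr.$$

Sum this inequality over $t,t/2,t/4,\dots$. The left side telescopes, and we obtain (S11) at time $2t$. This proves Proposition S7. ∎

By the standard duality between observation and control, (S11) for $P^\dagger$ has the following consequence. For every $u\in L^2$ and $t>0$, there is $h\in L^2((0,t)\times\omega)$ such that

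$$P_tu=\int_0^tP_rh_r\,dr.\tag{S16}$$

## 5 Derivation of the sampling theorem

By Lemma S3, the two models share a visible, non-resonant far field, and their error-free frames have the same law. We take $\omega$ to be the exterior of a ball that is large enough for Proposition S4, applied both to $(L,L')$ and to $(\hat L,\hat L')$.

Let $\mathcal D\subset L^2\times L^2$ be the span of the pairs $(\alpha,\alpha')$ with

$$\alpha=g_nP^\dagger_{\Delta t}\cdots g_1P_{\Delta t}^\dagger\,g_0\pi,$$

where the $g_k(y)$ are bounded and $\alpha'$ is built in the same way from the second model. These are the densities of the present state, weighted by past frames. Define the closed subspaces

$$\mathcal N=\Big\{(u,u')\in L^2\times L^2:\int\alpha u=\int\alpha'u'\ \text{ for all }(\alpha,\alpha')\in\mathcal D\Big\},$$

$$\mathcal G=\big\{(u,u')\in L^2\times L^2:P_tu=P'_tu'\text{ on }\omega\ \text{ for all }t\ge0\big\}.$$

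Write $\mathbf P_t=P_t\oplus P_t'$. Clearly $\mathbf P_t\mathcal G\subset\mathcal G$.

**Forward in time.** Each pair in $\mathcal D$ satisfies (S7) with $\varrho=\varrho'=1$, because both sides are expectations of the same function of the frames. Proposition S4 gives

$$P_t^\dagger\alpha=P_t'^\dagger\alpha'\quad\text{on }\omega,\qquad t\ge0.\tag{S17}$$

In particular $\pi=\pi'$ on $\omega$, so $\rho=\rho'$ there. By duality, (S17) also says that

$$\mathbf P_r(h,h)\in\mathcal N\qquad\text{for all }h\in L^2(\omega),\ r\ge0.\tag{S18}$$

**Backward in time.** We can write $\alpha=\pi_0\hat{\mathcal W}\rho$, where $\hat{\mathcal W}$ is a word of the reversed semigroup. For $(u,u')\in\mathcal N$, the measures $u\pi_0$ and $u'\pi_0$ are sub-Gaussian. They satisfy (S7) for $\hat L,\hat L'$, with the tame functions $\rho,\rho'$. Since $(u\pi_0)\hat P_t=(P_tu)\pi_0$, Proposition S4 gives

$$\mathcal N\subset\mathcal G.\tag{S19}$$

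**Closing the argument.** Let $(u,u')\in\mathcal G$ and $t>0$. Choose $h$ as in (S16) for the first model. Then

$$\mathbf P_t(u,u')-\int_0^t\mathbf P_r(h_r,h_r)\,dr=(0,w')$$

for some $w'\in L^2$. The integral belongs to $\mathcal N$ by (S18), so $(0,w')\in\mathcal G$ by (S19). Thus $P'_rw'$ vanishes on $\omega$ for all $r$. Proposition S7 and strong continuity give $w'=0$. We have shown that $\mathbf P_t\mathcal G\subset\mathcal N$, and hence

$$\mathbf P_t\mathcal N\subset\mathcal N\qquad\text{for every }t>0.\tag{S20}$$

*Proof of Theorem 1.* The closure $\bar{\mathcal D}$ is the annihilator of $\mathcal N$ for the pairing $\int\alpha u-\int\alpha'u'$. By (S20), it is invariant under $\mathbf P_t^\dagger$ for every $t$. It is also invariant under multiplication by bounded functions $g(y)$. It therefore contains the pairs with

$$\alpha=g_nP^\dagger_{\delta_n}\cdots g_1P^\dagger_{\delta_1}g_0\pi,\tag{S21}$$

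for arbitrary time gaps $\delta_k>0$.

Every pair in $\mathcal D$ has equal total masses and agrees on $\omega$. It thus satisfies the two conditions

$$\alpha=\alpha'\ \text{ on }\omega,\qquad \int_{\omega^c}(\alpha-\alpha')=0.$$

Both conditions are closed in $L^2\times L^2$, so they hold on $\bar{\mathcal D}$. Hence the pairs (S21) have equal total masses. This says that all finite-dimensional distributions of $y(\cdot)$ agree. The errors were treated in section 2. ∎

*Proof of Theorem 2.* By Lemma S3, the hypotheses of Theorem 1 hold. So $x(\cdot)$ has the same law in both models, and therefore so does $Z=(x,\dot x)$. For every test function $u$,

$$Lu(Z_0)=\lim_{t\to0}\frac1tE\big[u(Z_t)-u(Z_0)\mid Z_0\big].$$

Since $\pi>0$, it follows that $L=L'$. ∎

## 6 Recovery of the forces on untracked coordinates

We prove Theorem 3. The case $d=1$ is contained in Theorem 2, so assume $d\ge2$. The idea of extracting line integrals from exterior transition probabilities at short times was used for elliptic diffusions by Albeverio and Marinelli [18].

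By (S18) and (S19), $P_th=P'_th$ on $\omega$ for every $h\in L^2(\omega)$. Thus, from every starting point in $\omega$, the two transition probabilities agree on $\omega$. Change coordinates so that $\Sigma_0=I$. Shrink $\omega$ so that it is again of the form $\{|z|>r_*\}$, with $F=F'$ on $\omega$.

Fix any $x$, and velocities $v$ and $v+a$ of norm greater than $r_*$. Let $\chi$ be a smooth bump that equals 1 near $v+a$ and is supported where the speed exceeds $r_*$. Test the transition probabilities from $(x,v)$ against the function $\chi(V_t)e^{a\cdot(V_t-v)/t}$. The formulas of Girsanov and Cameron–Martin give $E\mathcal E_t=E\mathcal E'_t$, where

$$\mathcal E_t=\chi(V_t)\exp\Big(\int_0^tF(Z_r)\cdot dV_r-\tfrac12\int_0^t|F(Z_r)|^2dr\Big).$$

Here $Z=(X,V)$ denotes the reference process

$$V_r=v+\frac rt\,a+W_r,\qquad X_r=x+\int_0^rV.$$

Since $F$ grows at most linearly, $\mathcal E_t$ is bounded in $L^2$ for small $t$. It therefore converges in $L^1$ as $t\to0$, with limit

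$$\mathcal E_0=\exp\int_0^1a\cdot F(x,v+\theta a)\,d\theta.$$

The same holds for $\mathcal E'_t$. Hence the one-form $(F'-F)(x,\cdot)\cdot dv$ integrates to zero along every line.

By the Fourier slice theorem, the transform of $F'-F$ in $v$ is parallel to the frequency vector. This field is therefore curl-free in $v$. The exterior of a ball in $\mathbb R^d$ is connected, so

$$F'-F=\nabla_v\Phi$$

for a smooth function $\Phi(x,v)$ that has compact support and vanishes for $|v|>r_*$.

Put $Q=L\Phi+\frac12|\nabla_v\Phi|^2$. On the event $\chi(V_t)\ne0$, the function $\Phi$ vanishes at both ends of the path. Itô's formula then gives

$$\mathcal E'_t=\mathcal E_t\exp\Big(-\int_0^tQ(Z_r)\,dr\Big).$$

Consequently,

$$0=\lim_{t\to0}\frac1tE[\mathcal E_t-\mathcal E_t']=\mathcal E_0\int_0^1Q(x,v+\theta a)\,d\theta.$$

All line integrals of $Q(x,\cdot)$ vanish, so $Q=0$, again by the Fourier slice theorem. Finally, $\langle\pi,L\Phi\rangle=0$ by stationarity, and thus

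$$0=\langle\pi,Q\rangle=\tfrac12\langle\pi,|F'-F|^2\rangle.$$

Since $\pi>0$, we conclude that $F=F'$. ∎

## 7 Construction of the estimator

We prove Theorem 4, using a contrast adapted from [9]. Denote models by $\theta$ and the true model by $\theta_0$. We say that models converge if their far-field matrices converge and their functions $f,\Sigma_1$ converge in $C^\infty$.

Either class in the theorem is an increasing union of compact sets $\mathcal C_j$. To define $\mathcal C_j$, impose the following conditions:

- the supports lie in the ball of radius $j$, and $\|A\|,\|\Sigma_0\|\le j$;
- the derivatives $\partial^\alpha$ of $f$ and $\Sigma_1$ are bounded by $j^{|\alpha|+1}(\alpha!)^{3/2-1/j}$;
- $\Sigma\ge I/j$, and the eigenvalues of $A$ have real parts at most $-1/j$;
- in the first class, their imaginary parts are at most $\pi/\Delta t-1/j$ in absolute value.

Let $\psi_l^\theta$ be the characteristic function of $l$ consecutive error-free frames. It depends continuously on $\theta\in\mathcal C_j$. Indeed, Lemma S1 holds uniformly on $\mathcal C_j$, so the stationary laws are tight. Solutions depend continuously on the coefficients, so any limit of stationary laws is the unique stationary law of the limiting model.

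Let $\hat\psi_l$ be the empirical characteristic function of $l$ consecutive recorded frames. Let $\mathsf g_l$ be the standard Gaussian measure on $\mathbb R^{ml}$. Define

$$J_n(\theta)=\sum_{1\le l\le n/2}2^{-l}\int\Big|\hat\psi_l(\lambda)\prod_{k=1}^l\psi_1^\theta(\lambda_k)-\psi^\theta_l(\lambda)\prod_{k=1}^l\hat\psi_1(\lambda_k)\Big|\,\mathsf g_l(d\lambda).\tag{S22}$$

Take the smallest $j$ for which $\min_{\mathcal C_j}J_n\le n^{-1/4}$, and let $\hat\theta_n$ be a measurably chosen minimizer on that set. If there is no such $j$, return a fixed model.

Let $J$ be the same contrast, summed over all $l$, with the true characteristic functions of the record in place of $\hat\psi_l$. Geometric ergodicity gives $\operatorname{Var}\hat\psi_l(\lambda)\le Cl/n$, uniformly in $\lambda$. All characteristic functions are bounded by 1, so

$$E\sup_\theta|J_n(\theta)-J(\theta)|=O(n^{-1/2}).$$

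Clearly $J(\theta_0)=0$. Conversely, $J(\theta)=0$ implies (S5) for the pair $\theta,\theta_0$, after cancelling the errors near $\lambda=0$. The identification of the dynamics in sections 2–6 used the records only through (S5). Hence $\theta_0$ is the only zero of $J$.

Choose $j_0$ with $\theta_0\in\mathcal C_{j_0}$. With probability tending to one, $J_n(\theta_0)\le n^{-1/4}$, and therefore $\hat\theta_n\in\mathcal C_{j_0}$. Moreover, $J(\hat\theta_n)\to0$ in probability. The function $J$ is continuous on the compact set $\mathcal C_{j_0}$ and has a single zero there. Thus $\hat\theta_n\to\theta_0$ in probability. ∎
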